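# A Short Proof of the Tracking Bound for Extrapolation-based Prediction-Correction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the tracking error of the extrapolation-based prediction-correction methods of Bastianello, Carli and Simonetto. We give a short, self-contained proof of their main theorem, with the same assumptions, rate and radius. Every problem met by the algorithm, observed or predicted, is solved by one fixed Lipschitz map of a data vector. The two sources of error are then the first and the $I$-th backward difference of the data, and the mean value inequality bounds both. The argument applies unchanged in the dual space, where it divides the known radius by the square root of the dual condition number.

## 1. Introduction

Optimization problems driven by streaming data change while they are being solved. We consider the sampled composite problem

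$$
x_k^*=\operatorname*{arg\,min}_{x\in\mathbb R^n}\ f(x;t_k)+g(x),\qquad t_k=kT_s,\quad k\in\mathbb N, \tag{1}
$$

where $f$ is smooth and strongly convex in $x$, $g$ is convex, and $T_s>0$ is the sampling period.

Bastianello, Carli and Simonetto (2023), hereafter BCS, track $x_k^*$ in two stages. They take a few solver steps on a cost extrapolated from the last $I$ samples, and then a few steps on the true cost once it is revealed. Their main result, Theorem 1, states that the iterates converge linearly to an explicit neighborhood of the optimal trajectory. Their Theorem 2 is a dual counterpart.

This paper offers the following contributions.

1. We prove the main theorem of BCS by one chain of inequalities. Its only outside ingredients are the quadratic growth of strongly convex functions and the mean value inequality. It uses no generalized equations and no interpolation remainder, and it needs no separate analyses of the drift and of the prediction error.

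2. We obtain the dual bound from the same proof by changing one Lipschitz constant. The implicit and inverse function theorems are no longer needed, and the radius becomes smaller. We also correct a scaling factor in the accompanying primal estimate.

### 1.1. Related work

The methods of BCS build on those of Simonetto et al. (2016) and Simonetto and Dall'Anese (2017). The original proof is the only one of their theorem that we know. We retain its definition of a solver and the basic contraction estimate for it. We also retain the usual device of balancing contraction against the motion of the target, for which see Simonetto (2017).

The closest later work is Kamijima, Marumo and Takeda (2025). In comparing their method with BCS, they point out that a static Hessian confines the time dependence of the cost to an affine term. They mention this as a restriction, and we take it as the starting point of the proof. Their Lemma 2.1 is the classical finite-difference estimate (8) below, which they apply to the optimal trajectory. Their results concern a different algorithm, for unconstrained problems with a sufficiently smooth optimal trajectory. In (1) the trajectory can have kinks, for instance when $g=\|\cdot\|_1$, so we take differences of the data instead.

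Tracking through a Lipschitz map from parameters to solutions is used in continuous time by Davydov et al. (2023). Quadratic costs with a moving linear term are studied by Bastianello, Carli and Zampieri (2022). The Lipschitz property of our primal map is classical, and BCS quote it from Nesterov (2005). Our dual estimate adapts the expansion of a square by which resolvents are shown to be firmly nonexpansive, an idea going back to Minty (1962). Related sensitivity bounds for minimizers and multipliers appear in Subotić, Hauswirth and Dörfler (2020).

**Organization.** Section 2 collects the background and Section 3 recalls the algorithm. Sections 4 and 5 state the primal and dual results, which are proved in Appendices A and B.

## 2. Mathematical Background

### 2.1. Notation

Norms are Euclidean, or the induced norms for matrices, and $[s]_+=\max\{s,0\}$. For a function $u$ of time, the backward difference is
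$$\Delta u(t)=u(t)-u(t-T_s),$$
and $\|u\|_\infty$ is the supremum of $\|u(t)\|$ over the domain of $u$. We write $f_k=f(\cdot\,;t_k)$.

### 2.2. Convex analysis

We write $\Gamma_0(\mathbb R^n)$ for the closed, convex and proper functions. We write $\mathcal S_{\mu,L}(\mathbb R^n)$ for the twice differentiable, $\mu$-strongly convex functions with $L$-Lipschitz gradient. A $\mu$-strongly convex $F\in\Gamma_0(\mathbb R^n)$ has a unique minimizer $x^*$, and

$$
F(x)-F(x^*)\ge \tfrac{\mu}{2}\|x-x^*\|^2\qquad\text{for all }x. \tag{2}
$$

This and the duality facts recalled in Section 5.1 are textbook material; see Bauschke and Combettes (2017).

### 2.3. Operator theoretical solvers

**Definition 1** (BCS). A solver $\mathsf O(\lambda,\chi,\beta)$ for a problem with solution $x^*$ consists of:

- a $\lambda$-contraction $\mathcal T$, with fixed point $z^*$;
- a $\chi$-Lipschitz and $\beta$-strongly monotone map $\mathcal X$, with $\mathcal Xz^*=x^*$.

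Running $\ell$ steps from $x^0=\mathcal Xz^0$ produces $x^\ell=\mathcal X\mathcal T^\ell z^0$. We set $\zeta(0)=1$, $\xi(0)=0$, and
$$\zeta(\ell)=\frac{\chi}{\beta}\lambda^\ell,\qquad \xi(\ell)=1+\zeta(\ell)\qquad\text{for }\ell\ge1 .$$

It is convenient to measure the progress of a solver against an arbitrary point.

**Lemma 1.** *For every point $r$ and every $\ell\ge0$,*
$$\|x^\ell-r\|\le\zeta(\ell)\|x^0-r\|+\xi(\ell)\|x^*-r\| .$$

*Proof.* For $\ell=0$ this is an identity. For $\ell\ge1$, strong monotonicity gives $\beta\|z^0-z^*\|\le\|x^0-x^*\|$. Hence
$$\|x^\ell-x^*\|\le\chi\lambda^\ell\|z^0-z^*\|\le\zeta(\ell)\big(\|x^0-r\|+\|x^*-r\|\big).$$
Add $\|x^*-r\|$ to both sides and use the triangle inequality. $\square$

## 3. Prediction-Correction Algorithms

### 3.1. Methodology

Fix an order $I\ge2$ and horizons $N_P,N_C\ge0$. The method starts from an arbitrary $x_{I-1}$, once $I$ costs have been observed. For each $k\ge I-1$ it performs two steps, each with a solver $\mathsf O(\lambda,\chi,\beta)$.

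- *Prediction:* run $N_P$ steps from $x_k$ on the cost $\hat f_{k+1}+g$, and call the output $\hat x_{k+1}$. The exact minimizer of this cost is denoted by $\hat x^*_{k+1}$.
- *Correction:* run $N_C$ steps from $\hat x_{k+1}$ on the cost $f_{k+1}+g$, and call the output $x_{k+1}$.

### 3.2. Extrapolation-based prediction

The predicted cost $\hat f_{k+1}(x)$ is the value at $t_{k+1}$ of the polynomial of degree less than $I$ that agrees with $f(x;\cdot)$ at $t_{k-I+1},\dots,t_k$. Since $\Delta^I$ annihilates this polynomial,

$$
\hat f_{k+1}(x)=\sum_{i=1}^I(-1)^{i-1}\binom Ii f_{k+1-i}(x)=(f-\Delta^If)(x;t_{k+1}). \tag{3}
$$

For example, $I=2$ gives $2f_k-f_{k-1}$, and $I=3$ gives $3f_k-3f_{k-1}+f_{k-2}$.

## 4. Primal Online Algorithms

### 4.1. Assumptions

The assumptions are those of BCS.

**Assumption 1.** For all $t\ge0$, $f(\cdot\,;t)\in\mathcal S_{\mu,L}(\mathbb R^n)$. Moreover, $g\in\Gamma_0(\mathbb R^n)$.

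**Assumption 2.** For all $x$ and $t$, $\|\partial_t\nabla_xf(x;t)\|\le C_0$.

**Assumption 3.** The Hessian $\nabla_{xx}f(x;t)$ does not depend on $t$. For all $k\ge I-1$ and $t\in[t_{k+1-I},t_{k+1}]$,
$$\|\partial_t^I\nabla_xf(x^*_{k+1};t)\|\le C(I).$$

### 4.2. Convergence

Choose the horizons so that $q:=\zeta(N_C)\zeta(N_P)<1$, and put

$$
R:=\frac{\zeta(N_C)\,\big[\zeta(N_P)\,C_0T_s+\xi(N_P)\,C(I)\,T_s^I\big]}{1-q}. \tag{4}
$$

**Theorem 1** (BCS, Theorem 1). *Under Assumptions 1–3, the errors $e_k=\|x_k-x_k^*\|$ satisfy*
$$[e_{k+1}-R/\mu]_+\le q\,[e_k-R/\mu]_+,\qquad k\ge I-1 .$$
*That is, the distance from $x_k$ to the ball of radius $R/\mu$ around $x_k^*$ converges to zero Q-linearly with rate $q$. In particular,*
$$
\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\zeta(N_C)}{\mu}\cdot\frac{\zeta(N_P)\,C_0T_s+\xi(N_P)\,C(I)\,T_s^I}{1-\zeta(N_C)\zeta(N_P)} .
$$

*Proof.* See Appendix A. $\square$

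BCS describe the last display as an upper bound but print it with an equality sign. The inequality is the intended statement, since a static cost has zero asymptotic error.

**Remark 1** (Comparison with the original proof). After their solver lemma, BCS prove a general error recursion (their Proposition 1) and quote a theorem on solution mappings (their Theorem 3). They then build one auxiliary generalized equation for the drift (their Lemma 2). They build another for the prediction error, and combine it with the Lagrange remainder formula (their Lemma 3).

In Appendix A, all minimizers are values of a single map, so no auxiliary problem is built. The drift and the prediction error are the cases $j=1$ and $j=I$ of one estimate, and the recursion is Lemma 1 read at $r=x^*_{k+1}$. None of the results just listed is assumed.

## 5. Dual Online Algorithms

### 5.1. Problem formulation

We now consider

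$$
(x_k^*,y_k^*)\in\operatorname*{arg\,min}_{x\in\mathbb R^n,\ y\in\mathbb R^m}\ f_k(x)+h(y)\quad\text{s.t.}\quad Ax+By=c. \tag{5}
$$

**Assumption 4.** The cost $f$ is as in Assumptions 1–3, $h\in\Gamma_0(\mathbb R^m)$, $A\in\mathbb R^{p\times n}$ has full row rank, and (5) has a solution for each $k$.

With a star on a function denoting its convex conjugate, the dual problem is
$$w_k^*=\operatorname*{arg\,min}_{w\in\mathbb R^p}\ f_k^*(A^\top w)-\langle w,c\rangle+d^h(w),\qquad d^h(w):=h^*(B^\top w).$$

Since $f_k$ is finite and $A$ is onto, strong duality holds. Thus $d^h\in\Gamma_0(\mathbb R^p)$, and
$$\nabla f_k(x_k^*)=A^\top w_k^*,\qquad B^\top w_k^*\in\partial h(y_k^*),\qquad Ax_k^*+By_k^*=c .$$

The conjugate of $\varphi\in\mathcal S_{\mu,L}(\mathbb R^n)$ is $1/L$-strongly convex, with $1/\mu$-Lipschitz gradient $\nabla\varphi^*=(\nabla\varphi)^{-1}$. The smooth part of the dual cost therefore has strong convexity and smoothness constants
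$$\bar\mu=\lambda_{\min}(AA^\top)/L,\qquad\bar L=\|A\|^2/\mu .$$

### 5.2. Dual prediction-correction methodology

The iterates $w_k$ are produced by the scheme of Section 3.1 applied to the dual problem. In the prediction step, $f_{k+1}$ is replaced by (3) before conjugating. Primal variables are recovered, for a penalty $\rho>0$, through
$$
\nabla f_k(x_k)=A^\top w_k,\qquad
y_k\in\operatorname*{arg\,min}_y\ h(y)-\langle w_k,By\rangle+\tfrac\rho2\|Ax_k+By-c\|^2 .
$$
These are the relations satisfied by the ADMM iterates in Example 2 of BCS.

### 5.3. Convergence analysis

**Theorem 2.** *Let Assumption 4 hold. Define $q<1$ and $R$ as in Section 4.2, using the constants of the dual solver. Then the conclusions of Theorem 1 hold for $e_k=\|w_k-w_k^*\|$, with radius $R/\sqrt{\mu\bar\mu}$ in place of $R/\mu$. Moreover,*
$$
\|x_k-x_k^*\|\le\frac{\|A\|}{\mu}\,e_k,\qquad
\|B(y_k-y_k^*)\|\le\Big(\frac1\rho+\frac{\|A\|^2}{\mu}\Big)e_k .
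$$

*Proof.* See Appendix B. $\square$

The dual radius in BCS is $\|A\|R/(\mu\bar\mu)$, which is ours multiplied by $\sqrt{\bar L/\bar\mu}\ge1$.

**Remark 2** (Scaling of $B$). The bound on $B(y_k-y_k^*)$ printed in BCS carries an extra factor $\|B\|$. It follows from ours when $\|B\|\ge1$, but it can fail for small $B$.

To see this, take scalar variables with $f=(x-\sin t)^2/2$, $h(y)=(By)^2/2$, $A=1$, $c=0$, $\rho=1/2$ and $T_s<1$. For every $B\neq0$, the error $\varepsilon_k=w_k-w_k^*$ satisfies $B(y_k-y_k^*)=\varepsilon_k/3$. Use $N_P=0$ and one forward-backward correction step of size $1/2$. Then
$$3\varepsilon_{k+1}=\varepsilon_k+\tfrac12(\sin t_{k+1}-\sin t_k),$$
so $0<\limsup|\varepsilon_k|<\infty$. The printed bound would give $1/3\le3|B|$, which is false for $|B|<1/9$.

## Appendix A. Proof of Theorem 1

**One map solves every problem.** Let $\varphi=f(\cdot\,;0)$. By Assumption 3, $f(\cdot\,;t)-\varphi$ has zero Hessian, so it is affine:
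$$f(x;t)=\varphi(x)-\langle b(t),x\rangle+a(t).$$
Define
$$S(v)=\operatorname*{arg\,min}_x\ \varphi(x)+g(x)-\langle v,x\rangle .$$
Since $\Delta$ annihilates the static term $\varphi$, formula (3) shows that extrapolating the cost amounts to extrapolating $a$ and $b$. Hence

$$
x_k^*=S\big(b(t_k)\big),\qquad \hat x_{k+1}^*=S\big(b(t_{k+1})-\Delta^Ib(t_{k+1})\big). \tag{6}
$$

Write (2) for the problems with data $v$ and $v'$, each at the minimizer of the other, and add the two inequalities. The terms $\varphi+g$ cancel, leaving $\mu\|S(v)-S(v')\|^2\le\langle v-v',S(v)-S(v')\rangle$. Thus, with $K=1/\mu$,

$$
\|S(v)-S(v')\|\le K\|v-v'\| . \tag{7}
$$

**Each difference gains a factor $T_s$.** The mean value inequality gives $\|\Delta u\|_\infty\le T_s\|u'\|_\infty$, and $\Delta$ commutes with differentiation. Applying this $j$ times yields

$$
\|\Delta^jb\|_\infty\le T_s^j\,\|b^{(j)}\|_\infty,\qquad 1\le j\le I. \tag{8}
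$$

Now $b^{(j)}(t)=-\partial_t^j\nabla_xf(x;t)$ for every $x$, and the intervals in Assumption 3 cover $[0,\infty)$. So $\|b'\|_\infty\le C_0$ and $\|b^{(I)}\|_\infty\le C(I)$.

**One round of the algorithm.** Apply Lemma 1 with $r=x_{k+1}^*$, first to the correction and then to the prediction. Then use (6) and (7), and finally (8) and (4):

$$
\begin{aligned}
e_{k+1}&\le\zeta(N_C)\,\|\hat x_{k+1}-x_{k+1}^*\|\\
&\le q\,\|x_k-x_{k+1}^*\|+\zeta(N_C)\xi(N_P)\,\|\hat x_{k+1}^*-x_{k+1}^*\|\\
&\le q\,\big(e_k+K\|\Delta b\|_\infty\big)+\zeta(N_C)\xi(N_P)\,K\|\Delta^Ib\|_\infty\\
&\le q\,e_k+(1-q)KR .
\end{aligned}
$$

Therefore $e_{k+1}-KR\le q\,(e_k-KR)$. Taking positive parts proves the theorem. $\square$

## Appendix B. Proof of Theorem 2

**Dual bound.** Appendix A uses the map $S$ only through (6) and (7). Keep $\varphi$ and $b$ as defined there. The conjugate of $\varphi-\langle v,\cdot\rangle$ is $\varphi^*(\cdot+v)$, so (6) holds for the dual minimizers with
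$$S(v)=\operatorname*{arg\,min}_w\ \varphi^*(A^\top w+v)-\langle w,c\rangle+d^h(w).$$
It remains to prove (7) with $K=1/\sqrt{\mu\bar\mu}$.

For $w=S(v)$ and $x=\nabla\varphi^*(A^\top w+v)$, we have
$$v=\nabla\varphi(x)-A^\top w,\qquad c-Ax\in\partial d^h(w).$$
Take a second such triple $(v',w',x')$, and write $\delta v=v-v'$, and similarly $\delta w$ and $\delta x$. Monotonicity of $\partial d^h$ gives $\langle A\,\delta x,\delta w\rangle\le0$. Also $\delta v=H\delta x-A^\top\delta w$, where
$$H=\int_0^1\nabla^2\varphi(x'+\theta\,\delta x)\,d\theta$$
is symmetric with spectrum in $[\mu,L]$. Expanding the square,
$$
\begin{aligned}
\frac{\|\delta v\|^2}{\mu}&\ge\langle\delta v,H^{-1}\delta v\rangle\\
&=\langle\delta x,H\delta x\rangle-2\langle A\,\delta x,\delta w\rangle+\langle A^\top\delta w,H^{-1}A^\top\delta w\rangle\ \ge\ \bar\mu\,\|\delta w\|^2 ,
\end{aligned}
$$
which is (7).

**Primal bounds.** Now let $\delta x=x_k-x_k^*$, $\delta y=y_k-y_k^*$ and $\delta w=w_k-w_k^*$. Since $\nabla f_k(x_k)-\nabla f_k(x_k^*)=A^\top\delta w$, strong convexity gives $\mu\|\delta x\|\le\|A\|\|\delta w\|$.

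The optimality condition for $y_k$ is $B^\top(w_k-\rho A\,\delta x-\rho B\,\delta y)\in\partial h(y_k)$. Together with $B^\top w_k^*\in\partial h(y_k^*)$ and the monotonicity of $\partial h$, this gives
$$\langle\delta w-\rho A\,\delta x-\rho B\,\delta y,\ B\,\delta y\rangle\ge0 .$$
Hence $\|B\,\delta y\|\le\|\delta w\|/\rho+\|A\|\|\delta x\|$, and the bound on $\delta x$ completes the proof. $\square$
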